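# Nearly Sufficient Sketches for Regularized Regression: Optimization Perspective, Statistical Perspective, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a small sketch of a regression problem must forget about the regression coefficients. The two standard one-shot sketches forget a great deal. With $n$ samples and $s$ sketch rows, the classical sketch inflates the variance by a factor $n/s$, and the Hessian sketch adds a bias that grows with the signal.

We introduce the *recentered sketch*, which is computed in one pass or one round of communication. Consider any fixed design, presented in any order, and any model class of statistical dimension $K$, convex or not. The sketch attains the unsketched error rate with $s=\tilde O(K)$ rows. Moreover, for every prior on the class, the posterior computed from the sketch is within $\tilde O(K^2/s)$ of the exact posterior in Kullback–Leibler divergence. For an entirely arbitrary prior, a total variation bound holds with mutual information in the role of $K$.

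For $k$-sparse regression in dimension $d$, these bounds are optimal up to logarithmic factors. Every summary of $c\,sd$ bits, even one computed offline, loses $\Omega(k^2/s)$ nats. Thus one-pass estimation at the minimax rate takes memory $\tilde\Theta(kd)$, while retaining the posterior takes memory $\tilde\Theta(k^2d)$ when $k^2\le d/2$.

**Keywords:** Randomized Linear Algebra, Matrix Sketching, Regularized Regression, Approximate Sufficiency

## 1. Introduction

Regularized least squares is the standard tool for regression with many features. Given features $X\in\mathbb R^{n\times d}$, responses $Y\in\mathbb R^{n\times m}$, and a model class $\mathcal C\subseteq\mathbb R^{d\times m}$, one solves

$$\min_{W\in\mathcal C}\ \big\{f(W)\triangleq\|XW-Y\|_F^2\big\}.$$

A Euclidean ball gives matrix ridge regression, an $\ell_1$ ball gives the LASSO, and the $k$-sparse vectors give best subset selection. Up to a constant, $f$ is determined by $X^TX$ and $X^TY$, but $X^TX$ has $d^2$ entries. We are interested in the case where this is too much to store or send, while $\mathcal C$ has only $K\ll d$ degrees of freedom.

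Sketching replaces $X$ by $A=S^TX\in\mathbb R^{s\times d}$, for a random $S\in\mathbb R^{n\times s}$, and replaces $f$ by

$$\tilde f(W)=\|AW\|_F^2-2\langle B,W\rangle. \tag{1}$$

The **classical sketch** takes $B=X^TSS^TY$, and the **Hessian sketch** takes $B=X^TY$.

Wang, Gittens, and Mahoney (2018) asked how the optimization and statistical properties of sketching carry over to regularized regression. For ridge regression they found that the two perspectives disagree. The classical sketch nearly minimizes the objective, yet it multiplies the variance by $\Theta(n/s)$. The Hessian sketch preserves the variance but can have a large bias. Model averaging repairs the classical sketch once the averaged sketches have about $n$ rows in total.

This leaves open whether the loss belongs to these two sketches or to sketching itself. We therefore ask: *how much statistical information must a one-shot sketch of a regularized regression problem lose?*

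Our starting point is that, for every $\hat Y$,

$$f(W)=\|XW-\hat Y\|_F^2-2\langle X^T(Y-\hat Y),W\rangle+\text{const},$$

and only the first term needs to be sketched. The choice $\hat Y=Y$ gives the classical sketch, and $\hat Y=0$ gives the Hessian sketch. Near the true model $W_0$, the sketching error scales with $\|\hat Y-XW_0\|_F$. This is all of the noise in the first case and all of the signal in the second. Fitted values would be a much better center, but they are not known until the data have been discarded. We show that good centers can be computed from the sketch itself, block by block, and that their errors do not compound.

### 1.1 Main Results and Contributions

Table 1 compares the recentered sketch with earlier methods.

**Table 1.** Sketch sizes for reaching the unsketched error rate. The notation $\tilde O$ hides logarithmic factors.

| Method | Passes | Rows | Model class |
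|---|---|---|---|
| Classical sketch | 1 | $\Omega(n)$ | already for least squares |
| Hessian sketch | 1 | grows with the signal | convex |
| Averaged classical sketches | 1 | about $n$ in total | ridge |
| Iterative Hessian sketch | logarithmic | $\tilde O(K)$ per pass | convex |
| Recentered sketch | 1 | $\tilde O(K)$ | arbitrary |

- **Optimization perspective.** For arbitrary responses, the recentered sketch has a relative-error guarantee. Its error is much smaller when a single model fits every block of rows (Theorem 1).
- **Statistical perspective.** With $\tilde O(K)$ rows, the sketched estimator attains the unsketched rate (Theorem 2). No incoherence, restricted eigenvalue, or random order assumption is needed.
- **Sufficiency.** Our main result is that the sketch loses only $\tilde O(K^2/s)$ nats of the posterior, for every prior on $\mathcal C$ (Theorem 3). For an arbitrary prior with mutual information $\mathsf I$ between model and data, $\tilde O(\mathsf I^2)$ rows retain the posterior to any fixed accuracy (Theorem 4).
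- **Lower bounds.** For sparse regression, no summary improves on $K^2/s$ by more than logarithmic factors (Theorem 5). No one-pass algorithm reaches the unsketched rate with $o(kd)$ bits (Theorem 6).

The sketch is mergeable. The upper bounds therefore also hold when the rows are split arbitrarily among any number of machines and each machine sends one message.

### 1.2 Prior Work

Raskutti and Mahoney (2016) and Pilanci and Wainwright (2016) established the statistical suboptimality of sketched least squares. The latter proved that, for the usual random $S$, every estimator based on $(S^TX,S^TY)$ is suboptimal unless $s$ is of order $n$.

Their remedy, the iterative Hessian sketch, is the closest antecedent of our method. It sketches the quadratic term around a current estimate and keeps the linear term exact, and we borrow this step. Each of its iterations rereads the data, and its guarantee concerns the minimizer over a convex set, with $K$ measured on the tangent cone. We apply the step to surrogates instead of data, inside the merge-and-reduce scheme of Bentley and Saxe (1980). Expansion around a pilot estimate also appears in subsampled MCMC (Bardenet et al., 2017).

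Recent work has reduced the bias of sketched solutions (Garg et al., 2024; Liu and Schäfer, 2026) and refined least squares estimates through a sequence of sketches (Chen et al., 2025). Shi and Phillips (2021) gave a deterministic streaming algorithm for ridge regression. Mai et al. (2023) showed that oblivious sketches need $\Theta(k\log(d/k)/\epsilon^2)$ rows for relative error $\epsilon$ in sparse regression. That guarantee reaches statistical precision only when $\epsilon$ shrinks with $n$.

For i.i.d. rows with well-conditioned covariance, stochastic gradient methods attain optimal rates in one pass with $O(d)$ memory (Agarwal et al., 2012; Frostig et al., 2015). Theorem 6 shows that this fails for general fixed designs.

Geppert et al. (2017) gave Wasserstein bounds for posteriors computed from subspace embeddings, and Huggins et al. (2016) studied Bayesian coresets. Bansal et al. (2026) also measure the quality of a summary by expected posterior divergence. We know of no earlier bound of order $K^2/s$, upper or lower, on the posterior information lost by a regression sketch.

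### 1.3 Paper Organization

Section 2 defines the statistical dimension and the sketch. Section 3 states the results, and Section 4 gives the key lemmas and outlines the arguments. The appendices contain the full proofs.

## 2. Preliminaries

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\|Z\|_{L_p}=(\mathbb E|Z|^p)^{1/p}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For $I\subseteq[n]$, $X_I$ is the corresponding set of rows. The Gaussian width of a set $T$ is $\omega(T)=\mathbb E\sup_{U\in T}\langle G,U\rangle$, where $G$ is standard Gaussian. The class $\mathcal C$ is closed and nonempty. In the upper bounds we assume $n>s$, since otherwise the sketch is exact.

A **merge tree** is a binary tree, fixed in advance, whose nodes are nonempty subsets of $[n]$. The root is $[n]$, each internal node is the disjoint union of its two children, and each leaf has at most $s$ elements. The tree has at most $2n$ nodes, and we write $L\ge1$ for its depth.

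The **recentered sketch** assigns a pair $(A_I,B_I)\in\mathbb R^{s\times d}\times\mathbb R^{d\times m}$ to every node. Let $\tilde f_I$ be the corresponding surrogate (1). At a leaf, $A_I$ is $X_I$ padded with zero rows, and $B_I=X_I^TY_I$. At a node $I$ with children $I_1,I_2$, we take three steps.

1. Compute a *pilot* $\hat W_I\in\arg\min_{W\in\mathcal C}\ \tilde f_{I_1}(W)+\tilde f_{I_2}(W)$.
2. Draw an independent Haar-distributed $s\times s$ orthogonal matrix $O_I$, and let $D_I=A_{I_1}^TO_IA_{I_2}+A_{I_2}^TO_I^TA_{I_1}$.
3. Set
$$A_I=A_{I_1}+O_IA_{I_2},\qquad B_I=B_{I_1}+B_{I_2}+D_I\hat W_I.$$

The output is the pair at the root, with surrogate $\tilde f$. The correction $D_I\hat W_I$ ensures that merging does not change the gradient at the pilot. The matrix $D_I$ is never formed explicitly.

In a stream, we merge sketches of equal height as they appear. Then $L=\lceil\log_2\lceil n/s\rceil\rceil$, and $O(L)$ pairs are stored at any time. Combining the sketches of $g$ machines adds $\lceil\log_2g\rceil$ to the depth. For $s\le d$, a pass costs $O(nd(s+m))$ operations and $O(n/s)$ pilot problems with $2s$ rows each.

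To measure the size of $\mathcal C$, fix $W_0\in\mathcal C$ and $\tau>0$, and let

$$T_I(\tau)=\big\{U=tX_I(W-W_0):\ W\in\mathcal C,\ t\in[0,1],\ \|U\|\le\tau\big\}.$$

We call $(\tau,K)$ **admissible at $W_0$** if $K\ge\log(2n)$ and $\omega(T_I(\tau))\le\tau\sqrt K$ for every node $I$. Admissibility survives an increase of $\tau$, because $T_I(\lambda\tau)\subseteq\lambda T_I(\tau)$ for $\lambda\ge1$.

At noise level $\xi$, we call $K$ a **statistical dimension** at $W_0$ if $(\xi\sqrt K,K)$ is admissible there. At the root, this is the usual critical inequality, which gives the rate $\xi^2K/n$ for unsketched least squares. Table 2 lists examples, verified in Appendix A.

**Table 2.** Statistical dimensions valid at every $W_0$ and for every tree, after taking the maximum with $\log(2n)$. Here $d_\gamma=\operatorname{tr}\big(X^TX(X^TX+n\gamma\mathbf I)^{-1}\big)$.

| Class | $K$ |
|---|---|
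| Finite set with $n_0$ elements | $2\log n_0$ |
| At most $k$ nonzero rows | $Ck\,(m+\log(ed/k))$ |
| Frobenius ball of radius $R$ | $\max\{2md_\gamma,\ 4n\gamma R^2/\xi^2\}$, for any $\gamma>0$ |
| $\ell_1$ ball of radius $R$, with $m=1$ and column norms at most $\sqrt n$ | $(R/\xi)\sqrt{2n\log(2d)}$ |

**Remark 1 (Inexact pilots and finite precision).** The proofs use only two properties of the pilot. First, it is a point of $\mathcal C$ that depends measurably on the data and on the matrices $O_J$ strictly below $I$. Second, its objective is within $\tau^2$ of the infimum whenever that infimum is finite. In the statistical results, tolerance $\xi^2K$ suffices.

Suppose that $\xi=1$ and that the entries of $X$, $Y$, and all elements of $\mathcal C$ are polynomially bounded. Round each stored pair to $O(\log(ndm))$ bits per entry, and compare it with the unrounded pair built from the same pilots and the same $O_J$. Rounding errors add along the tree, so the two surrogates differ by at most $1/n$ on $\mathcal C$. Hence the pilots remain valid, and counting bits instead of real numbers costs one logarithmic factor.

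## 3. Main Results

For a reference model $W_0$, the error of the surrogate is

$$\Delta(W)=\big[\tilde f(W)-\tilde f(W_0)\big]-\big[f(W)-f(W_0)\big].$$

We write $W^\star$ and $\tilde W$ for any minimizers of $f$ and $\tilde f$ over $\mathcal C$.

### 3.1 Recentered Sketch: Optimization Perspective

The first theorem makes no probabilistic assumption on the data.

**Theorem 1 (Arbitrary Responses).** *Fix $X$, $Y$, and $W_0\in\mathcal C$. Let $(\tau,K)$ be admissible at $W_0$, and suppose that for every node $I$ and every $W\in\mathcal C$,*

$$\langle Y_I-X_IW_0,\ X_I(W-W_0)\rangle\le\tfrac14\|X_I(W-W_0)\|^2+\tau^2. \tag{2}$$

*Let $0<\epsilon\le1/4$ and $s\ge CL^2K/\epsilon^2$. With probability at least $1-e^{-K}$,*

$$|\Delta(W)|\le\epsilon\big(\|X(W-W_0)\|^2+\tau^2\big)\quad\text{for all }W\in\mathcal C. \tag{3}$$

*On this event, $\|X(\tilde W-W_0)\|^2\le9\tau^2$ and $f(\tilde W)-f(W^\star)\le15\epsilon\tau^2$.*

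Condition (2) always holds with $W_0=W^\star$ and $\tau^2=f(W^\star)$, which gives a relative-error guarantee. In general, (2) says that no block gains more than $\tau^2$ by moving halfway from $W_0$ to another model. Under a statistical model, this gain is of order $\xi^2K$, whereas $f(W^\star)$ is typically of order $\xi^2nm$.

### 3.2 Recentered Sketch: Statistical Perspective

From now on, $X$ is fixed and

$$Y=XW_0+\Xi,\qquad \Xi_{ij}\ \text{i.i.d.}\ \mathcal N(0,\xi^2).$$

**Theorem 2 (Estimation).** *Let $K$ be a statistical dimension at $W_0\in\mathcal C$. Let $0<\epsilon\le1/4$ and $s\ge CL^2K/\epsilon^2$. With probability at least $1-2e^{-K}$, inequality (3) holds with $\tau^2=9\xi^2K$, and*

$$\tfrac1n\|X(\tilde W-W_0)\|^2\le81\,\xi^2K/n.$$

*Suppose also that $\mathcal C$ is convex. On the same event, simultaneously for all convex penalties $\psi$, any minimizers $W^\star_\psi$ of $f+\psi$ and $\tilde W_\psi$ of $\tilde f+\psi$ over $\mathcal C$ satisfy*

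$$\|X(\tilde W_\psi-W^\star_\psi)\|^2\le\epsilon\big(6\|X(W^\star_\psi-W_0)\|^2+36\xi^2K\big).$$

For $k$-sparse regression, the first bound is $O(\xi^2(k\log(ed/k)+\log n)/n)$ on every design. Apart from the $\log n$ term, this is the minimax rate (Raskutti et al., 2011). The second bound shows that the penalty can be tuned after the data have been discarded.

### 3.3 Recentered Sketch: Sufficiency

An error rate is only one use of the data. To cover model selection, uncertainty quantification, and other decisions as well, we compare posteriors. Let $W_0$ be drawn from a prior $\pi$, and define

$$\pi_Y(dW)\propto e^{-f(W)/2\xi^2}\pi(dW),\qquad \tilde\pi(dW)\propto e^{-\tilde f(W)/2\xi^2}\pi(dW).$$

We set $\tilde\pi=\pi$ if the second measure cannot be normalized. Computing $\tilde\pi$ requires no access to $X$ or $Y$.

**Theorem 3 (Information Loss).** *Let $K$ be a statistical dimension at every point of $\mathcal C$, and let $s\ge CL^2K$. For every prior $\pi$ on $\mathcal C$, there is an event $\mathcal G$ of probability at least $1-2e^{-K}$ such that*

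$$\mathbb E\big[\mathrm{KL}(\pi_Y\,\|\,\tilde\pi)\,\mathbf 1_{\mathcal G}\big]\le C\,\frac{L^2K^2}{s}.$$

*Consequently, $\mathbb E\,\mathrm{TV}(\pi_Y,\tilde\pi)\le CLK/\sqrt s$. The expectations are over $W_0$, the noise, and the sketch.*

The sketch does not depend on the prior. Once $s\gg L^2K^2$, Bayes decisions based on it are nearly optimal for every prior on $\mathcal C$ and every bounded loss.

**Remark 2.** When $|\mathcal C|\le e^{K/2}$, the event $\mathcal G$ can be removed. Let $q=(1-\frac1n)\tilde\pi+\frac1n\mathrm{Unif}(\mathcal C)$. Then $\mathrm{KL}(\pi_Y\|q)$ is at most $2K$, and also at most $\mathrm{KL}(\pi_Y\|\tilde\pi)+2/n$. Since $e^{-K}\le1/s$, we obtain $\mathbb E\,\mathrm{KL}(\pi_Y\|q)\le CL^2K^2/s$.

The next theorem needs no model class. Let $\pi$ be any prior on $\mathbb R^{d\times m}$. Define the information density $\iota(W)=\log\frac{p(Y\mid W)}{p(Y)}$ and the mutual information $\mathsf I=\mathbb E\,\iota(W_0)$.

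Given $K\ge\log(2n)$, run the sketch with $\mathcal C$ equal to a list of $\lceil e^{3K}\rceil$ independent draws from $\pi$. The list is read-only public randomness, independent of the data. At the end, store the additional number $t=\min_{\mathcal C}\tilde f-4\xi^2K$, and define

$$q(dW)\propto\exp\big(-\max\{\tilde f(W),t\}/2\xi^2\big)\,\pi(dW).$$

**Theorem 4 (Arbitrary Priors).** *For every prior, design, and merge tree,*

$$\mathbb E\,\mathrm{TV}(\pi_Y,q)\ \le\ 3\,\mathbb P\{\iota(W_0)>K\}+\frac{CLK}{\sqrt s}\ \le\ \frac{3(\mathsf I+1)}{K}+\frac{CLK}{\sqrt s}.$$

In particular, $s=O(L^2(\mathsf I+\log n)^2)$ rows give any fixed accuracy.

### 3.4 Lower Bounds

Both lower bounds have $m=1$ and $\xi=1$. They allow shared randomness and unlimited computation. The number $k_0$ is an absolute constant.

**Theorem 5 (Lower Bound on the Information Loss).** *Let $k_0\le k\le s\le\min\{n,d/2\}$. There is a prior, uniform on at most $(2d)^{2k}$ vectors that are $2k$-sparse with entries in $[-1,1]$, with the following property. Take any scheme that maps $(X,Y)$ to $\lfloor csd\rfloor$ bits and maps these bits to a distribution $q$. Then for some design with $\|X\|^2\le3d$,*

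$$\mathbb E\,\mathrm{KL}(\pi_Y\|q)\ge c\,\frac{k^2}{s},\qquad \mathbb E\,\mathrm{TV}(\pi_Y,q)\ge c\min\Big\{1,\frac{k^2}{s}\Big\}.$$

For this prior, Remarks 1 and 2 apply with $K=O(k\log d+\log n)$. The optimal information loss is therefore $\tilde\Theta(k^2/s)$. In the worst case, one pass in arbitrary order is as good as unrestricted offline compression, up to logarithmic factors.

**Theorem 6 (Lower Bound for Estimation).** *Let $k_0\le k\le d/2$ and $n=d$. For every one-pass algorithm that keeps $\lfloor ckd\rfloor$ bits between rows, there are a design and a $2k$-sparse $W_0$ with $\|W_0\|\le3d^2$ such that the output $\hat W$ satisfies $\|X(\hat W-W_0)\|^2\ge cd$ with probability at least $1/2$.*

By Theorem 2, memory $\tilde O(kd)$ brings this error down to $O(k\log d)$.

## 4. Sketch of Proof

The upper bounds rest on three properties of the sketch, and the lower bounds on one lemma about short messages.

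### 4.1 Properties of the Recentered Sketch

Fix $X$, $Y$, $W_0$, and $\tau$, so that only the matrices $O_J$ are random. Unrolling the recursion gives $A_I=S_I^TX_I$, where $S_I$ depends only on the $O_J$ with $J\subseteq I$. Let $E_J=\hat W_J-W_0$. For a matrix $U$ with rows indexed by $I$, define

$$Q_I(U)=\|S_I^TU\|^2-\|U\|^2,\qquad N_I(U)=\sum_{J\subseteq I}\eta_J(U).$$

The sum is over internal nodes $J$, with children $J_1,J_2$, and

$$\eta_J(U)=\langle S_{J_1}^TU_{J_1},\,O_JA_{J_2}E_J\rangle+\langle A_{J_1}E_J,\,O_JS_{J_2}^TU_{J_2}\rangle.$$

**Lemma 7 (Decomposition).** *For every node $I$ and every $W\in\mathbb R^{d\times m}$, with $U=X_I(W-W_0)$,*

$$\tilde f_I(W)-\tilde f_I(W_0)=\|U\|^2-2\langle Y_I-X_IW_0,U\rangle+Q_I(U)-2N_I(U).$$

Thus $\Delta=Q-2N$, where an omitted subscript refers to the root. The first term is the usual embedding error.

**Lemma 8 (Embedding).** *Each $Q_I(U)$ has mean zero. Let $p\ge1$, and let $T\ni0$ have radius at most $r$ and width $\omega(T)\le r\sqrt p$. Then*

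$$\Big\|\sup_{U\in T}|Q_I(U)|\Big\|_{L_p}\le Cr^2\big(\sqrt{p/s}+p/s\big).$$

The second term depends on the pilots, which in turn depend on the sketch. To break this circularity, we delete the contributions of bad pilots. Put

$$\rho_J^2=\|A_{J_1}E_J\|^2+\|A_{J_2}E_J\|^2,\qquad \bar N_I(U)=\sum_{J\subseteq I}\mathbf 1\{\rho_J\le4\tau\}\,\eta_J(U).$$

**Lemma 9 (Pilot Noise).** *Each $\bar N_I(U)$ has mean zero. For $p$, $T$, and $r$ as in Lemma 8,*

$$\Big\|\sup_{U\in T}|\bar N_I(U)|\Big\|_{L_p}\le CL\tau r\sqrt{p/s}.$$

### 4.2 Upper Bounds

Lemma 9 says that the pilots act like additional response noise of standard deviation $O(L\tau/\sqrt s)$. This is small compared with $\xi$ when $s\gg L^2K$. Each pilot therefore solves a problem that is only slightly noisier than the original one. An induction up the tree shows that no pilot is bad, so $N=\bar N$. This gives Theorems 1 and 2. A pilot only needs to predict well on its own block, which is why the order of the rows does not matter.

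The uniform bound (3) alone would give an information loss of order $LK^{3/2}/\sqrt s$. The optimal order comes from the fact that $Q-2\bar N$ has mean zero *conditionally on the data*. The first-order term of the divergence then vanishes, and only the variance $L^2K^2/s$ remains.

### 4.3 Lower Bounds

Let $r$ and $d'$ be positive multiples of $k$, and let $G\in\mathbb R^{r\times d'}$ have i.i.d. $\mathcal N(0,1/r)$ entries. Draw $a\in\{0,\pm1\}^{d'}$ by splitting the coordinates into $k$ equal groups and placing a uniform sign at a uniform position in each group. Draw $b\in\{0,\pm1\}^r$ in the same way, with positions $t_1,\dots,t_k$. All these choices are independent. Put $z_i=\sqrt{r/k}\,(Ga)_{t_i}$.

**Lemma 10 (Unpredictability).** *There are absolute constants $\alpha\in(0,1]$, $c_1>0$, and $k_0$ such that the following holds for $k\ge k_0$. Let $y=\alpha_1Ga+\alpha_2b+\varepsilon$, where $\alpha_1,\alpha_2\in[0,\alpha]$ and $\varepsilon$ is an independent standard Gaussian vector. Let $M=M(G,y)$ take at most $2^{c_1rd'}$ values. For any functions $\phi_i=\phi_i(M,y,a,b)$,*

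$$\mathbb P\big\{|z_i-\phi_i|\le\tfrac1{32}\text{ for at least }3k/4\text{ indices }i\big\}\le\tfrac14.$$

For the design $[G,\mathbf I_r]$, the posterior log-odds of each sign of $b$ contain a term of order $\sqrt{k/r}\,z_i$. Failing to predict it costs about $k/r$ nats per sign, and there are $k$ signs.

## 5. Conclusions

The statistical price of the classical and Hessian sketches is not inherent in one-shot sketching. A sketch of the same form, with a different right-hand side, attains the unsketched rate with $\tilde O(K)$ rows and is nearly sufficient with $\tilde O(K^2)$ rows. For sparse regression, both sizes are optimal up to logarithmic factors.

The results concern memory and communication. The pilots are convex programs when $\mathcal C$ is convex. For sparse classes they are best-subset problems, and in Theorem 4 they search an exponentially long list. We do not know whether polynomial time suffices for sparse regression in arbitrary order with memory $\tilde O(kd)$. The posterior bounds also assume a correctly specified Gaussian model, and we have not optimized the logarithmic factors.

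## Appendix A. Properties of the Recentered Sketch: Proofs

Besides textbook concentration inequalities, we use three published results.

**(F1)** (Talagrand, 2014; Dirksen, 2015.) Talagrand's functional satisfies $\gamma_2(T,\|\cdot\|)\le C\omega(T)$. Suppose that $Z_0=0$ and $\|Z_U-Z_{U'}\|_{L_p}\le\sigma\sqrt p\,\|U-U'\|$ for all $p\ge1$. If $T\ni0$ has radius at most $r$, then $\|\sup_T|Z_U|\|_{L_p}\le C\sigma(\omega(T)+r\sqrt p)$.

**(F2)** (Krahmer et al., 2014, Theorem 3.1, in moment form.) Let $\mathcal A$ be a set of matrices with Frobenius radius $d_F$, spectral radius $d_2$, and $\gamma_2=\gamma_2(\mathcal A,\|\cdot\|_2)$. For a standard Gaussian vector $v$ and $p\ge1$,

$$\Big\|\sup_{H\in\mathcal A}\big|\|Hv\|^2-\|H\|^2\big|\Big\|_{L_p}\le C\big[(\gamma_2+\sqrt p\,d_2)(\gamma_2+d_F)+p\,d_2^2\big].$$

**(F3)** (Boucheron et al., 2013, Theorem 2.3.) If $\mathbb EZ=0$ and $\|Z\|_{L_p}\le u\sqrt p+vp$ for all $p\ge1$, then $\mathbb Ee^{\lambda Z}\le e^{C(u^2+v^2)\lambda^2}$ for $|\lambda|\le c/v$.

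We also use a standard comparison of Haar and Gaussian matrices. Let $G$ be $s\times s$ with i.i.d. $\mathcal N(0,1/s)$ entries. Its orthogonal polar factor $O$ is Haar distributed and independent of $(G^TG)^{1/2}$. Hence

$$\mathbb E[G\mid O]=\kappa O,\qquad\kappa\ge3^{-1/2}. \tag{4}$$

Here $\kappa=\mathbb E\sigma$ for a uniformly chosen singular value $\sigma$ of $G$. The lower bound follows from Hölder's inequality, since $\mathbb E\sigma^2=1$ and $\mathbb E\sigma^4=2+1/s$.

### A.1 Proof of Lemma 7

We have $A_I^TA_I=A_{I_1}^TA_{I_1}+A_{I_2}^TA_{I_2}+D_I$. By induction from the leaves,

$$B_I-A_I^TA_IW_0=X_I^T(Y_I-X_IW_0)+\sum_{J\subseteq I}D_JE_J.$$

For $V=W-W_0$,

$$\tilde f_I(W)-\tilde f_I(W_0)=\|A_IV\|^2-2\langle B_I-A_I^TA_IW_0,V\rangle.$$

Finally, $A_IV=S_I^TU$ and $\langle D_JE_J,V\rangle=\eta_J(U)$. ∎

### A.2 Proof of Lemma 8

Pad every leaf to $s$ rows, so that $S_I^T$ is a row of $s\times s$ orthogonal blocks. For an independent Haar matrix $O'$, the blocks of $O'S_I^T$ are i.i.d. Haar. This follows by induction, since $O'S_I^T=[O'S_{I_1}^T,\ O'O_IS_{I_2}^T]$ and $O'$, $O'O_I$ are independent Haar matrices.

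As a process, $Q_I(U)$ therefore has the law of $\sum_{i\ne j}\langle O_iU_i,O_jU_j\rangle$, where $i,j$ range over the leaves and the $O_i$ are i.i.d. Haar. In particular, it has mean zero. For a uniformly random set $\Lambda$ of leaves, this sum equals

$$4\,\mathbb E_\Lambda\Big\langle\sum_{i\in\Lambda}O_iU_i,\ \sum_{j\notin\Lambda}O_jU_j\Big\rangle.$$

Fix $\Lambda$. Let $G,G'$ be independent matrices of the shape of $S_I^T$ with i.i.d. $\mathcal N(0,1/s)$ entries. Realize $O_i$ as the polar factor of the $i$-th block of $G$ if $i\in\Lambda$, and of $G'$ otherwise. By (4), the inner product above equals $\kappa^{-2}\mathbb E[\langle GU,G'U\rangle\mid(O_i)_i]$.

Moreover, $2\langle GU,G'U\rangle=\|G_+U\|^2-\|G_-U\|^2$, where each of $G_\pm=(G\pm G')/\sqrt2$ has the law of $G$. Jensen's inequality gives

$$\Big\|\sup_T|Q_I(U)|\Big\|_{L_p}\le12\,\Big\|\sup_T\big|\|GU\|^2-\|U\|^2\big|\Big\|_{L_p}.$$

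Apply (F2) to $\mathcal A=\{s^{-1/2}\mathbf I_s\otimes U^T:U\in T\}$. Here $d_F\le r$ and $d_2\le r/\sqrt s$, and (F1) gives $\gamma_2\le Cr\sqrt{p/s}$. ∎

### A.3 Proof of Lemma 9

Fix $U$ and $J$. Write $\bar\eta_J=\mathbf 1\{\rho_J\le4\tau\}\eta_J(U)$ and $Z^2=\|S_{J_1}^TU_{J_1}\|^2+\|S_{J_2}^TU_{J_2}\|^2$.

Condition on the matrices strictly below $J$. Then $\bar\eta_J=\langle O_J,H\rangle$ for a fixed matrix $H$, whose nuclear norm is at most $4\tau Z$ by Cauchy–Schwarz. Hence $\bar\eta_J$ has conditional mean zero, and $|\bar\eta_J|\le4\tau Z$. By (4) and Jensen's inequality, its conditional $L_p$ norm is also at most $C\tau Z\sqrt{p/s}$.

Lemma 8, applied to the sets $\{0,U_{J_i}\}$, gives $\|Z\|_{L_p}\le C\|U_J\|(1+\sqrt{p/s})$. Thus, for all $p\ge1$,

$$\|\bar\eta_J\|_{L_p}\le C\tau\|U_J\|\big(1+\sqrt{p/s}\big)\min\big\{1,\sqrt{p/s}\big\}\le C\tau\|U_J\|\sqrt{p/s}.$$

Nodes at a common depth have disjoint subtrees. Their variables $\bar\eta_J$ are therefore independent, centered, and sub-Gaussian, and $\sum_J\|U_J\|^2\le\|U\|^2$. Their sum has $L_p$ norm at most $C\tau\|U\|\sqrt{p/s}$. Adding the at most $L$ depths gives

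$$\|\bar N_I(U)\|_{L_p}\le CL\tau\|U\|\sqrt{p/s}.$$

Since $\bar N_I$ is linear in $U$, (F1) completes the proof. ∎

### A.4 Verification of Table 2

For a finite class, $\sup_{T_I(\tau)}\langle G,U\rangle$ is a maximum of $n_0$ centered Gaussians of variance at most $\tau^2$. Its mean is at most $\tau\sqrt{2\log n_0}$.

For the row-sparse class, $T_I(\tau)$ lies in a union of $\binom dk$ subspaces of dimension at most $km+1$. Gaussian concentration bounds its width by $\tau\big(\sqrt{km+1}+\sqrt{2\log\binom dk}\big)$.

For the Frobenius ball, each $U\in T_I(\tau)$ equals $X_IV$ with $\|X_IV\|^2+n\gamma\|V\|^2\le\tau^2+4n\gamma R^2\le2\tau^2$, where $\tau^2=\xi^2K$. Deleting rows does not increase $d_\gamma$, so Cauchy–Schwarz bounds the width by $\tau\sqrt{2md_\gamma}$.

For the $\ell_1$ ball, convexity gives $T_I(\tau)\subseteq X_I(\mathcal C-W_0)$. This set has width at most $R\sqrt{2n\log(2d)}\le\xi K$. ∎

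## Appendix B. Optimization and Statistical Perspectives: Proofs

### B.1 Proof of Theorem 1

Let $\delta=\epsilon/3\le1/12$. Apply Lemmas 8 and 9 to $T_I(\tau)$ with $p=3K$, and use $\mathbb P\{|Z|>e\|Z\|_{L_p}\}\le e^{-p}$. Outside an event of probability at most $4ne^{-3K}\le e^{-K}$, both suprema are at most $\delta\tau^2$ at every node.

For $W\in\mathcal C$, the matrix $U=X_I(W-W_0)$ is $\max\{1,\|U\|/\tau\}$ times an element of $T_I(\tau)$. Since $Q_I$ is quadratic and $\bar N_I$ is linear,

$$|Q_I(U)|\le\delta(\|U\|^2+\tau^2),\qquad|\bar N_I(U)|\le\delta(\|U\|^2+\tau^2). \tag{5}$$

We now show by induction that $\rho_I\le4\tau$ at every internal node. Suppose this holds strictly below $I$, so that $N_{I_i}=\bar N_{I_i}$ for both children. Let $F=\tilde f_{I_1}+\tilde f_{I_2}$ and $x=\|X_I(W-W_0)\|$. Lemma 7, (2), and (5) give, for all $W\in\mathcal C$,

$$F(W)-F(W_0)\ge\tfrac12x^2-2\tau^2-3\delta(x^2+2\tau^2)\ge\tfrac14x^2-\tfrac52\tau^2.$$

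So $F$ is bounded below on $\mathcal C$, and the pilot satisfies $F(\hat W_I)\le F(W_0)+\tau^2$. It follows that $\|X_IE_I\|^2\le14\tau^2$. By (5),

$$\rho_I^2\le14\tau^2+16\delta\tau^2<16\tau^2.$$

This completes the induction. Thus $N=\bar N$ identically, and (3) follows from Lemma 7 and (5).

Now let $x=\|X(W-W_0)\|$. By (2) and (3), every $W\in\mathcal C$ satisfies

$$f(W)-f(W_0)\ge\tfrac12x^2-2\tau^2,\qquad\tilde f(W)-\tilde f(W_0)\ge\tfrac14x^2-\tfrac94\tau^2. \tag{6}$$

Hence $x^2\le4\tau^2$ at $W^\star$ and $x^2\le9\tau^2$ at $\tilde W$. Finally,

$$f(\tilde W)-f(W^\star)\le|\Delta(\tilde W)|+|\Delta(W^\star)|\le15\epsilon\tau^2.\qquad∎$$

### B.2 Proof of Theorem 2

Let $Z_I=\sup_{U\in T_I(\xi\sqrt K)}\langle\Xi_I,U\rangle$. Gaussian concentration gives

$$\mathbb P\big\{Z_I>\xi^2(K+u\sqrt K)\big\}\le e^{-u^2/2}\qquad(u\ge0). \tag{7}$$

Take $u=2\sqrt K$. With probability at least $1-e^{-K}$, all nodes have $Z_I\le3\xi^2K$. Then, for $U=X_I(W-W_0)$ with $W\in\mathcal C$,

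$$\langle\Xi_I,U\rangle\le\max\big\{3\xi^2K,\ 3\xi\sqrt K\|U\|\big\}\le\tfrac14\|U\|^2+9\xi^2K.$$

This is (2) with $\tau=3\xi\sqrt K$. Theorem 1, applied conditionally on $Y$, gives the first claims.

For the last claim, let $z=\|X(\tilde W_\psi-W^\star_\psi)\|$ and $x=\|X(W^\star_\psi-W_0)\|$. Convexity and the optimality of the two minimizers give

$$z^2\le(f+\psi)(\tilde W_\psi)-(f+\psi)(W^\star_\psi)\le\Delta(W^\star_\psi)-\Delta(\tilde W_\psi)\le\epsilon(3x^2+2z^2+18\xi^2K).$$

Rearrange, using $\epsilon\le1/4$. ∎

## Appendix C. Sufficiency: Proofs

By rescaling, take $\xi=1$. For any $W\in\mathbb R^{d\times m}$, let $U=X(W-W_0)$, and define

$$\zeta(W)=\|U\|^2+\tau^2,\qquad h(W)=\bar N(U)-\tfrac12Q(U).$$

On the event of Theorem 2, $N=\bar N$, so $h=-\Delta/2$ on all of $\mathbb R^{d\times m}$.

Write $\mathbb E_O$ for expectation over the Haar matrices alone. Lemmas 8 and 9 with $T=\{0,U\}$ show that

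$$\mathbb E_Oh=0,\qquad(\mathbb E_O|h|^p)^{1/p}\le C\zeta\big(L\sqrt{p/s}+p/s\big). \tag{8}$$

Put $\theta=CL^2/s$ with $C$ large. By (8) and (F3),

$$\mathbb E_Oh^2\le\theta\zeta^2,\qquad\mathbb E_Oe^{\lambda h}\le e^{\theta\zeta^2}\quad\text{if }|\lambda|\le2\text{ and }\zeta\le cs. \tag{9}$$

For a measure $\mu$, we write $\mu(\cdot)$ for integration in $W$.

### C.1 Proof of Theorem 3

Here $\tau^2=9K$. Given $Y$, draw $W\sim\pi_Y$ independently of $W_0$ and the sketch.

*Step 1: posterior concentration.* Choose $W'=W'(Y)\in\mathcal C$ with $f(W')\le\inf_{\mathcal C}f+K$, and let $x=\|X(W'-W_0)\|$. Then

$$x^2\le2Z_{[n]}\max\{1,x/\sqrt K\}+K,$$

so $x\le2Z_{[n]}/\sqrt K+\sqrt K$. Let $u=(Z_{[n]}/\sqrt K-\sqrt K)_+$. Then $x^2\le18K+8u^2$, and (7) gives $\mathbb Ee^{u^2/4}\le2$. Hence $\mathbb Ee^{x^2/32}\le2e^{9K/16}$.

The pair $(W,Y)$ has the law of $(W_0,Y)$, so $x'=\|X(W'-W)\|$ has the law of $x$. Since $\zeta\le2x^2+2x'^2+9K$, Cauchy–Schwarz gives

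$$\mathbb Ee^{\zeta/128}\le e^{2K}. \tag{10}$$

*Step 2: a formula for the divergence.* Let $\mathcal G$ be the event of Theorem 2 with $\epsilon=1/128$, and let $\bar h=\min\{h,\zeta/256\}$. On $\mathcal G$, we have $\bar h=-\Delta/2$ throughout $\mathcal C$. There $\tilde\pi\propto e^{\bar h}\pi_Y$, which is almost surely normalizable by (10), and

$$\mathrm{KL}(\pi_Y\|\tilde\pi)=\log\pi_Y(e^{\bar h})-\pi_Y(\bar h).$$

By Jensen's inequality, the right side is nonnegative off $\mathcal G$ as well. Using Jensen's inequality again, together with $\mathbb Eh=0$,

$$\mathbb E[\mathrm{KL}(\pi_Y\|\tilde\pi)\mathbf 1_{\mathcal G}]\le\log\mathbb Ee^{\bar h}+\mathbb E(h-\bar h). \tag{11}$$

*Step 3: the two terms.* We have $h-\bar h\le64h^2/\zeta$. By (9) and (10),

$$\mathbb E(h-\bar h)\le64\theta\,\mathbb E\zeta\le C\theta K.$$

Next, $\mathbb E_Oe^{\bar h}\le e^{v}$, where $v=\min\{\theta\zeta^2,\zeta/256\}$. For $\zeta\le cs$, this follows from (9) and the definition of $\bar h$. For $\zeta>cs$, the minimum is $\zeta/256$, because the constant in $\theta$ is large.

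If $\zeta\le1024K$, then $v\le C\theta K^2$. If $\zeta>1024K$, then

$$e^v-1\le ve^v\le\theta\zeta^2e^{\zeta/256}\le C\theta e^{3\zeta/512}\le C\theta e^{\zeta/128-2K}.$$

By (10), $\mathbb Ee^{\bar h}\le e^{C\theta K^2}+C\theta$. Thus (11) is at most $C\theta K^2$, as claimed. The total variation bound follows from Pinsker's inequality and $e^{-K}\le1/s$. ∎

### C.2 Proof of Theorem 4

We may assume that $s\ge CL^2K^2$ for a large $C$, since otherwise the bound is trivial. Put $\beta=\mathbb P\{\iota(W_0)>K\}$.

Since $\mathbb Ee^{-\iota(W_0)}=1$, we have $\mathbb P\{\iota(W_0)<-u\}\le e^{-u}$. It follows that $\mathbb E\,\iota(W_0)_+\le\mathsf I+1$. Markov's inequality then gives the second inequality of the theorem.

*Step 1: planting.* This is the soft-covering argument of information theory (see Cuff, 2013). Let $W_1,\dots,W_{n_0}$ be the list. In the *planted* model, $W_0$ is a uniformly chosen entry of the list. The density of $(\mathcal C,Y)$ in the planted model, relative to the actual model, is $n_0^{-1}\sum_je^{\iota(W_j)}$.

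Split each summand according to whether $\iota(W_j)\le K$. In the actual model, the summands are i.i.d. given $Y$. The average of the bounded parts has conditional variance at most $e^K/n_0\le e^{-2K}$. The average of the remaining parts has mean $\beta$. The two laws of $(\mathcal C,Y)$ are therefore within total variation $\beta+e^{-K}$.

The quantity $\mathrm{TV}(\pi_Y,q)$ lies in $[0,1]$ and depends only on $\mathcal C$, $Y$, and the Haar matrices. We may thus work in the planted model at an additive cost of $\beta+e^{-K}$. The law of $(W_0,Y)$ is unchanged.

*Step 2: decomposition.* The list has statistical dimension $8K$, so we take $\tau^2=72K$. Let $\mathcal G$ be the event of Theorem 2 with $\epsilon=1/4$, applied conditionally on the list and $W_0$.

Put $\ell(W)=e^{\iota(W)-\iota(W_0)}$. Then $\pi_Y\propto\ell\pi$ and $\pi(\ell)=e^{-\iota(W_0)}$. On $\mathcal G$, we have $q\propto\tilde\ell\pi$, where

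$$\tilde\ell=\min\{\ell e^h,\Gamma\},\qquad\Gamma=\exp\big(2K+\tfrac12(\tilde f(W_0)-\min_{\mathcal C}\tilde f)\big).$$

By (6), $e^{2K}\le\Gamma\le e^{83K}$.

Call $W$ *near* if $\|X(W-W_0)\|^2\le3000K$, and *far* otherwise. We use $\mathrm{TV}(\pi_Y,q)\le\pi(|\ell-\tilde\ell|)/\pi(\ell)$ and compare both $\ell$ and $\tilde\ell$ with $\min\{\ell,\Gamma\}$. On $\mathcal G\cap\{\iota(W_0)\le K\}$, this gives

$$\begin{aligned}\mathrm{TV}(\pi_Y,q)\le{}&\pi_Y\{\ell>e^{2K}\}+\pi_Y\big(|e^h-1|\mathbf 1_{\rm near}\big)\\&+e^K\pi\Big(\big[\min\{\ell,e^{83K}\}+\min\{\ell e^h,e^{83K}\}\big]\mathbf 1_{\rm far}\Big).\end{aligned}$$

The excluded event has probability at most $\beta+2e^{-K}$.

*Step 3: the three terms.* If $\ell(W)>e^{2K}$, then $\iota(W)>K$ or $\iota(W_0)<-K$. So the first term has mean at most $\beta+e^{-K}$.

For near $W$, (9) and $\mathbb E_Oe^h\ge1$ give

$$\mathbb E_O|e^h-1|\le(\mathbb E_Oe^{2h}-1)^{1/2}\le CLK/\sqrt s.$$

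Since $\pi_Y$ does not depend on the Haar matrices, this bounds the mean of the second term.

For the third term, fix the list, $W_0$, and a far $W$, and let $x=\|X(W-W_0)\|$. Then $\log\ell\sim\mathcal N(-x^2/2,x^2)$, so $\ell\le e^{-x^2/4}$ except with probability $e^{-x^2/32}$. Also $\zeta\le2x^2$. By (8) with $p=cs/L^2$, we have $h\le x^2/8$ except with probability $e^{-cs/L^2}$. The bracket therefore has mean at most

$$2e^{-x^2/8}+2e^{83K}\big(e^{-x^2/32}+e^{-cs/L^2}\big)\le6e^{-2K}.$$

Altogether, $\mathbb E\,\mathrm{TV}(\pi_Y,q)\le3\beta+Ce^{-K}+CLK/\sqrt s$, and $e^{-K}\le1/s$. ∎

## Appendix D. Lower Bounds: Proofs

### D.1 Proof of Lemma 10

Call the event in the lemma *success*. We first work under the law $\mathbb P_0$ in which $y$ is standard Gaussian and independent of $(G,a,b)$. We use a repeated-query moment argument, in the spirit of Impagliazzo and Kabanets (2010).

Fix $y$. For a message value $\mu$, let $P_\mu(G)$ be the probability over $(a,b)$ that the predictions $\phi_i(\mu,y,a,b)$ succeed. With $\nu=\lceil rd'/(32k)\rceil$,

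$$\mathbb P_0\{\text{success}\mid y\}\le\mathbb E_G\max_\mu P_\mu(G)\le\Big(\sum_\mu\mathbb E_GP_\mu(G)^\nu\Big)^{1/\nu}. \tag{12}$$

Here $\mathbb E_GP_\mu(G)^\nu$ is the probability that $\nu$ independent queries $(a,b)$ all succeed for the same $G$, with $\mu$ fixed.

Condition on the first $j<\nu$ queries and their values $z_i$. For each row $t$, let $\Pi_t$ be the projection onto the span of the earlier vectors $a$ whose query included row $t$. Then $\sum_t\operatorname{tr}\Pi_t\le jk\le rd'/32$. Given the next query, its values $z_i$ are independent Gaussians with variances $v_i=1-a^T\Pi_{t_i}a/k$.

Let $\Pi=\frac1k\sum_i\Pi_{t_i}$, so that $0\preceq\Pi\preceq\mathbf I$. Let $u_1,\dots,u_k$ be the positions of $a$. We expose the query in three stages.

1. The quantity $\operatorname{tr}\Pi/d'$ is an average of $k$ independent variables in $[0,1]$ and has mean at most $1/32$. By Hoeffding's inequality, it is at most $2/32$ except with probability $e^{-ck}$.
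2. Given $\Pi$, the average $\frac1k\sum_l\Pi_{u_lu_l}$ has mean $\operatorname{tr}\Pi/d'$. By Hoeffding's inequality, it is at most $3/32$ except with further probability $e^{-ck}$.
3. The submatrix of $\Pi$ on these positions has spectral norm at most $1$ and Frobenius norm at most $\sqrt k$. By the Hanson–Wright inequality for the signs, $a^T\Pi a/k\le4/32$ except with further probability $2e^{-ck}$.

Outside these exceptions, $\frac1k\sum_i(1-v_i)\le1/8$, so at most $k/4$ indices have $v_i<1/2$. Success then requires at least $k/2$ accurate predictions among the other indices. Each is accurate with probability at most $1/16$, independently of the others. This has probability at most $2^k16^{-k/2}=2^{-k}$.

Hence each query succeeds with conditional probability at most $5e^{-c_2k}$, for an absolute constant $c_2>0$. With $c_1=c_2/64$, (12) gives

$$\mathbb P_0\{\text{success}\}\le2^{32c_1k}\cdot5e^{-c_2k}\le5e^{-c_2k/2}.$$

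For the actual law $\mathbb P$ of $(G,a,b,y)$,

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\tfrac12\mathbb E\|\alpha_1Ga+\alpha_2b\|^2\le\alpha^2k.$$

The data processing inequality gives

$$\mathbb P\{\text{success}\}\le\frac{\alpha^2k+\log2}{c_2k/2-\log5},$$

which is at most $1/4$ when $\alpha$ is small and $k_0$ is large. ∎

### D.2 Proof of Theorem 5

Let $r=k\lfloor s/k\rfloor$ and $d'=k\lfloor d/(2k)\rfloor$, so that $rd'\ge sd/8$. Take $X=[G,\mathbf I_r]$ and $W_0=\alpha(a,b)$, padded with zeros to the required sizes. The first $r$ responses are $y=\alpha Ga+\alpha b+\varepsilon$.

The other responses are independent noise, which we treat as part of the scheme's randomness. Fix this randomness for now. We may assume that $q$ is supported on the support of the prior, since moving its other mass there increases neither divergence.

Reveal $W_0$ in stages: first $a$ and $t_1,\dots,t_k$, and then the signs $b_{t_1},\dots,b_{t_k}$ in order. Let $p_i$ and $q_i$ be the conditional probabilities that $b_{t_i}=1$, given the earlier stages, under $\pi_Y$ and $q$. If the earlier stages have $q$-probability zero, set $q_i=1/2$. With $\sigma$ the logistic function,

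$$p_i=\sigma(2\alpha\lambda_i),\qquad\lambda_i=y_{t_i}-\alpha\sqrt{k/r}\,z_i=\alpha b_{t_i}+\varepsilon_{t_i}.$$

Define $\phi_i\in[-\infty,\infty]$ by $q_i=\sigma\big(2\alpha(y_{t_i}-\alpha\sqrt{k/r}\,\phi_i)\big)$. This is a function of the message and $(y,a,b)$.

By Lemma 10, with probability at least $3/4$, more than $k/4$ indices have $|z_i-\phi_i|>1/32$. Also $\mathbb P\{|\lambda_i|>5\}\le1/32$. By Markov's inequality, with probability at least $3/4$, at most $k/8$ indices have $|\lambda_i|>5$.

An index with $|z_i-\phi_i|>1/32$ and $|\lambda_i|\le5$ has $|p_i-q_i|\ge c\sqrt{k/r}$. Therefore $\Sigma=\frac12\sum_i(p_i-q_i)^2$ satisfies

$$\mathbb P\{\Sigma\ge ck^2/s\}\ge\tfrac12. \tag{13}$$

The Hellinger affinity of Bernoulli$(p_i)$ and Bernoulli$(q_i)$ is at most $e^{-(p_i-q_i)^2/2}$. Given $(G,y)$, sum over the signs in reverse order and then over the first stage. This yields

$$\pi_Y\big(\sqrt{q/\pi_Y}\;e^{\Sigma}\big)\le1. \tag{14}$$

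Jensen's inequality now gives $\mathrm{KL}(\pi_Y\|q)\ge2\pi_Y(\Sigma)$.

For total variation, put $u=\min\{1,\sqrt{q/\pi_Y}\}$ and $\Sigma'=\min\{1,\Sigma\}$. Then $\pi_Y(1-u)\le\mathrm{TV}(\pi_Y,q)$, and (14) gives

$$1\ge\pi_Y\big(u(1+\Sigma')\big)\ge1+\pi_Y(\Sigma')-2\,\mathrm{TV}(\pi_Y,q).$$

Thus $\mathrm{TV}(\pi_Y,q)\ge\pi_Y(\Sigma')/2$.

Finally, average (13) over the scheme's randomness. With probability at least $1/3$ over $G$, the event in (13) has conditional probability at least $1/4$. With probability at least $3/4$, $\|G\|^2\le4d'$. Any $G$ with both properties gives the required design. ∎

### D.3 Proof of Theorem 6

Take $r=k$ and $d'=k\lfloor d/(2k)\rfloor$, so that $z=Ga$. Stream the rows of $[G,\mathbf I_k]$ and then those of $[\mathbf I_{d'},0]$, padding with zeros. Let $W_0=d\,(\alpha a,v)$, where $v\in\mathbb R^k$ is an independent standard Gaussian vector.

The first $k$ responses are $y'=d\alpha z+dv+\varepsilon'$. Thus $y=y'/\sqrt{d^2+1}$ has the form required by Lemma 10, with $\alpha_2=0$.

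Fix the algorithm's randomness and the noise in the later rows. Let $M(G,y)$ be the memory state after $k$ rows. The output is then a function of $(M,a)$. Let $\hat w$ be its block that estimates $dv$, and put $\phi=(y'-\hat w)/(d\alpha)$.

By Lemma 10, $\|\phi-z\|\ge\sqrt k/64$ with probability at least $3/4$. For large $k_0$, with probability at least $3/4$ we also have $\|\varepsilon'\|\le2\sqrt k$, $\|v\|\le2\sqrt k$, and $\|G\|_2\le3\sqrt{d'/k}$. On both events,

$$\|\hat w-dv\|\ge d\alpha\sqrt k/64-2\sqrt k\ge cd\sqrt k.$$

The block form of $X$ gives $\|\hat w-dv\|\le(1+\|G\|_2)\|X(\hat W-W_0)\|$. Hence $\|X(\hat W-W_0)\|^2\ge cd$ and $\|W_0\|\le3d^2$ hold together with probability at least $1/2$. Averaging yields a fixed pair $(X,W_0)$ as claimed. ∎
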